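# A Short Proof of the Equivalence of LogDet Metric and Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof that information-theoretic metric learning is equivalent to low-rank kernel learning. The theorem, due to Davis, Kulis, Jain, Sra and Dhillon, states that whenever the distance constraints are feasible, the optimal Mahalanobis matrix and the optimal kernel satisfy $K^*=X^TA^*X$. We choose coordinates in which the kernel is a diagonal block of the Mahalanobis matrix. One subtraction then shows that the metric objective is the kernel objective plus a second LogDet divergence, which can always be made zero. The proof uses no iterative algorithm, no duality and no constraint qualification. It applies to any positive definite prior and to finite-dimensional data of any rank.

## 1. Introduction

Information-theoretic metric learning (Davis et al., 2007) selects the Mahalanobis matrix that is nearest to a prior, in LogDet divergence, among those obeying given distance constraints. Its central structural property is that the same answer comes from optimizing over kernel matrices on the training points. This property, Theorem 1 of Davis et al., is what permits the method to be kernelized.

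That the constraints of the two problems match is immediate. The difficulty lies in the objectives. When the data do not span the input space, many Mahalanobis matrices induce the same kernel, and they lie at different divergences from the prior. The original proof handles this by tracking an algorithm on both problems, and a later proof does so by passing to their duals.

In this paper, we compare the objectives directly. In suitable coordinates the prior is $A_0=\operatorname{diag}(B_0,I)$, the kernel is represented by the leading block $B$ of the Mahalanobis matrix $A$, and

$$D_{\ell d}(A,A_0)=D_{\ell d}(B,B_0)+D_{\ell d}\big(A,\operatorname{diag}(B,I)\big).$$

The constraints involve only $B$, and the first term on the right is the kernel objective. The second term is nonnegative and vanishes exactly at $A=\operatorname{diag}(B,I)$. The equivalence follows.

We prove everything that we use, including the existence and uniqueness of the optima for feasible constraints. The same argument covers slack variables and gives the extension of the learned kernel to new points. The online loss bound of Davis et al. is a separate result, which we do not consider.

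## 2. Related Work

The kernel learning problem was posed by Kulis et al. (2006; 2009), and its link with metric learning first appeared in a workshop paper (Davis et al., 2006). The proof of Davis et al. (2007) runs Bregman's method on both problems and shows by induction that the iterates correspond. It requires the projection formulas, the agreement of the two sequences of projection parameters, and the convergence theory of the method (Censor & Zenios, 1997).

The closest earlier work is that of Jain et al. (2009, Theorem 3.1), whose proof does not involve an algorithm. They derive both Lagrangian duals, invoke Slater's condition, identify the duals using $\det(I+PQ)=\det(I+QP)$, and recover the primal solutions by the Sherman–Morrison–Woodbury formula. As written, this inverts the input kernel, so it requires linearly independent data. Our proof omits all four steps and that restriction. For a separate, restricted model, the same paper computes the divergence of an identity-plus-low-rank matrix from the identity; that computation is the case of our decomposition in which the remainder vanishes. Jain et al. (2010; 2012) extend the equivalence to a class of spectral regularizers by means of a representer theorem, whereas we treat only LogDet.

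Separating the span of the data from its complement is the usual idea behind representer theorems (Schölkopf et al., 2001). Chatpatanasiri et al. (2008) apply it to metric learning objectives that depend only on the learned inner products of the data, which the LogDet objective in general does not. Qian and Chen (2012) apply it to a related LogDet model, starting from a matrix with no cross terms between the two subspaces. Our decomposition accounts for the cross terms.

The decomposition itself is not a new fact about relative entropy. It is a Gaussian case of the chain rule (Cover & Thomas, 2006) and of the Pythagorean identity of Csiszár (1975), and the chain rule plays a similar role for sparse Gaussian processes (Matthews et al., 2016). Our contribution is to observe that it yields the whole equivalence and that, in the right coordinates, it can be checked in two lines.

## 3. Problem Formulation

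Let $X=[x_1\ \cdots\ x_n]$ be a real $d\times n$ matrix of rank $r$, and let $A_0\succ0$ be a $d\times d$ prior. For positive definite $m\times m$ matrices, the LogDet divergence is

$$D_{\ell d}(P,Q)=\operatorname{tr}(PQ^{-1})-\log\det P+\log\det Q-m .$$

We need two of its properties. First, for invertible $T$,

$$D_{\ell d}(T^TPT,\;T^TQT)=D_{\ell d}(P,Q), \tag{3.1}$$

because the substitution replaces $PQ^{-1}$ by a similar matrix. Second, if $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $Q^{-1/2}PQ^{-1/2}$, then

$$D_{\ell d}(P,Q)=\sum_{k}(\lambda_k-\log\lambda_k-1)\ \ge\ 0, \tag{3.2}$$

with equality only for $P=Q$.

**The metric problem.** Write $d_A(x,y)=(x-y)^TA(x-y)$. Given sets $\mathcal S$ and $\mathcal D$ of similar and dissimilar pairs, and thresholds $u$ and $\ell$, the problem is

$$
\begin{aligned}
\min_{A\succ0}\quad & D_{\ell d}(A,A_0)\\
\text{s.t.}\quad & d_A(x_i,x_j)\le u, && (i,j)\in\mathcal S,\\
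& d_A(x_i,x_j)\ge \ell, && (i,j)\in\mathcal D.
\end{aligned}\tag{3.3}
$$

Davis et al. first state the objective as $\mathrm{KL}\big(N(\mu,A_0^{-1})\,\|\,N(\mu,A^{-1})\big)$. The logarithm of the ratio of these densities is $\frac12(x-\mu)^T(A-A_0)(x-\mu)-\frac12\log\det(AA_0^{-1})$. Its mean under the first is $\frac12D_{\ell d}(A,A_0)$, so the two formulations have the same minimizers.

**The kernel problem.** With $K_0=X^TA_0X$, the problem is

$$
\begin{aligned}
\min_{K\succeq0}\quad & D_{\ell d}(K,K_0)\\
\text{s.t.}\quad & K_{ii}+K_{jj}-2K_{ij}\le u, && (i,j)\in\mathcal S,\\
& K_{ii}+K_{jj}-2K_{ij}\ge \ell, && (i,j)\in\mathcal D.
\end{aligned}\tag{3.4}
$$

Since $K_0$ may be singular, the divergence is defined by restriction to its range (Kulis et al., 2006; 2009). Let the columns of $V\in\mathbb R^{n\times r}$ be an orthonormal basis of $\operatorname{range}(K_0)=\operatorname{range}(X^T)$, and write $K_0=VB_0V^T$ with $B_0\succ0$. Then

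$$D_{\ell d}(VBV^T,K_0)=D_{\ell d}(B,B_0)\qquad\text{for } B\succ0, \tag{3.5}$$

and the divergence is infinite for every other $K\succeq0$. We call a kernel feasible if it satisfies the constraints and has finite divergence. Blocks of size zero are allowed throughout and contribute nothing.

## 4. Equivalence of the Two Problems

In this section, we first choose coordinates in which the two problems share their constraints. We then compare the objectives, and finally extend the solution to new points.

### 4.1. Kernel Learning as Optimization over a Block

For invertible $T$, consider the substitution

$$A\mapsto T^TAT,\qquad A_0\mapsto T^TA_0T,\qquad X\mapsto T^{-1}X .$$

It is a bijection of the positive definite cone, and it preserves $X^TAX$, $K_0$, the distances between data points and, by (3.1), the objective of (3.3). We may therefore make any such substitution.

Since $X=(XV)V^T$, the $r$ columns of $XV$ are a basis for the span of the data. Use the inner product $x^TA_0y$, and let the columns of $Z$ be an orthonormal basis for the orthogonal complement of this span. The choice $T=[XV\ \ Z]$ gives

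$$X=\begin{bmatrix}V^T\\0\end{bmatrix},\qquad A_0=\begin{bmatrix}B_0&0\\0&I\end{bmatrix}, \tag{4.1}$$

which we assume from now on. Partition $A$ in the same way:

$$A=\begin{bmatrix}B&E\\E^T&C\end{bmatrix},\qquad\text{so that}\qquad X^TAX=VBV^T. \tag{4.2}$$

Let $\mathcal F$ be the set of $B\succ0$ for which $VBV^T$ satisfies the constraints of (3.4). By (3.5), the kernel problem is to minimize $D_{\ell d}(B,B_0)$ over $\mathcal F$.

**Lemma 1.** *A matrix $A\succ0$ is feasible for (3.3) exactly when its leading block $B$ lies in $\mathcal F$.*

*Proof.* A principal block of a positive definite matrix is positive definite. For $K=X^TAX=VBV^T$, expanding the square gives $d_A(x_i,x_j)=K_{ii}+K_{jj}-2K_{ij}$. ∎

Every $B\in\mathcal F$ is the leading block of $\operatorname{diag}(B,I)\succ0$. Hence either both problems are feasible or neither is.

### 4.2. Connection between the Optimal Solutions

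**Theorem 1.** *Let $X$ have any rank, let $A_0\succ0$, and suppose that (3.3) is feasible. Then (3.3) and (3.4) have unique optimal solutions $A^*$ and $K^*$, their optimal values are equal, and*

$$K^*=X^TA^*X .$$

*Proof.* Partition $A\succ0$ as in (4.2). For any $r\times r$ matrix $P\succ0$, the definition of the divergence reads

$$D_{\ell d}\big(A,\operatorname{diag}(P,I)\big)=\operatorname{tr}(BP^{-1})+\log\det P+\big(\operatorname{tr}C-\log\det A-d\big).$$

The last bracket does not involve $P$. Subtracting the case $P=B$ from the case $P=B_0$ leaves $\operatorname{tr}(BB_0^{-1})+\log\det B_0-r-\log\det B$, which is $D_{\ell d}(B,B_0)$. Thus

$$D_{\ell d}(A,A_0)=D_{\ell d}(B,B_0)+D_{\ell d}\big(A,\operatorname{diag}(B,I)\big). \tag{4.3}$$

By (3.2), among all $A\succ0$ with a given leading block $B$, the objective is minimized only by $\operatorname{diag}(B,I)$, where it equals $D_{\ell d}(B,B_0)$. By Lemma 1, then, $A$ is optimal for (3.3) if and only if $A=\operatorname{diag}(B,I)$ and $B$ minimizes $D_{\ell d}(\cdot,B_0)$ over $\mathcal F$. For such an $A$, the matrix $X^TAX=VBV^T$ is optimal for (3.4), with the same value.

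This proves the equivalence. It remains to make the routine check that the minimizer over $\mathcal F$ exists and is unique. The set $\mathcal F$ is nonempty, convex and relatively closed in the positive definite cone. The sublevel sets of $D_{\ell d}(\cdot,B_0)$ are compact by (3.2), since $\lambda-\log\lambda\to\infty$ at both ends of $(0,\infty)$. So a minimizer exists. If $B_1\ne B_2$ have midpoint $M$, then

$$D_{\ell d}(B_1,B_0)+D_{\ell d}(B_2,B_0)-2D_{\ell d}(M,B_0)=D_{\ell d}(B_1,M)+D_{\ell d}(B_2,M)>0,$$

as both sides of the equality are $2\log\det M-\log\det B_1-\log\det B_2$. So $B_1$ and $B_2$ cannot both be minimizers. ∎

The first two paragraphs of the proof use no property of the set $\mathcal F$. The correspondence between optimal solutions therefore holds for arbitrary constraints on $X^TAX$, convex or not, although optima then need not exist or be unique.

It also holds when both problems are given the same slack variables $\xi$ and the same penalty on $\xi$. Indeed, replacing $A$ by $\operatorname{diag}(B,I)$ with $\xi$ fixed changes neither the constraints nor the penalty, and it removes the last term of (4.3).

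### 4.3. Kernelizing the Solution

The proof identifies $A^*$ completely, so we can express it through $K^*$. Jain et al. (2009) obtained the following formula for invertible $K_0$. We write $K_0^+$ for the pseudoinverse.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$A^*=A_0+A_0X\,\Sigma\,X^TA_0,\qquad\text{where}\quad \Sigma=K_0^+(K^*-K_0)K_0^+ .$$

*Proof.* Both sides transform in the same way under the substitution of Section 4.1, so we may assume (4.1). Write $K^*=VB^*V^T$. Since $K_0^+=VB_0^{-1}V^T$, we have $A_0XK_0^+=X$. The right-hand side is therefore

$$A_0+XV(B^*-B_0)V^TX^T=\operatorname{diag}(B^*,I)=A^*. \qquad ∎$$

Consequently, with the input kernel function $\kappa(x,y)=x^TA_0y$, the learned inner product of any two points of $\mathbb R^d$ is

$$x^TA^*y=\kappa(x,y)+\sum_{i,j}\Sigma_{ij}\,\kappa(x,x_i)\,\kappa(x_j,y).$$

Evaluating it requires only $\kappa$ and the solution of the kernel problem.
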